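# Random probabilities with parametric marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet process is specified by assigning to each finite partition of the sample space a distribution from a finite-dimensional family. One might hope that other families yield priors on smooth distributions in the same way, in analogy to Gaussian processes. We show that this is impossible. Let $X$ be a random probability measure on a Polish space. If the laws of the variables $X(A)$ lie in a finite-dimensional family, or in a countable union of such families, then the diffuse part of $X$ is confined to a fixed finite-dimensional linear space. We then describe the priors that the method can produce, assuming there are no fixed atoms. Parametric marginals are always governed by a base measure on a finite power of the sample space. The number of parameters per cell has a limit, which is an integer or infinite, and equals the dimension spanned by the predictive laws of new values. It is one precisely for species sampling models. For unbounded processes with exponential moments, finitely many parameters force asymptotically mixed Gaussian behavior.

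## 1. Introduction

Gaussian processes and the Dirichlet process of Ferguson [9] are both defined by writing down their marginals, each of which has finitely many parameters. For random probability measures on a Polish space, Orbanz [19] showed that this method of definition is completely general. Any family of distributions on simplices determines a prior, provided it is consistent under merging of cells and has a countably additive mean. He suggested replacing the Dirichlet distributions by other families, and named smooth random measures as a possible outcome. Only a few explicit consistent families are known, however, and a recent survey lists the search for others as an open problem [17, Sec. 2.3]. All the families in that survey define discrete priors.

This paper shows that the discreteness is unavoidable. Our main result (Theorem 1.2) says that a random probability with parametric marginals is discrete up to a finite-dimensional component. It assumes no independence, symmetry or conjugacy. Two further theorems describe which priors do have parametric marginals, and a fourth accounts for the Gaussian exception.

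A proof has to deal with three difficulties.

1. **Arbitrary parametrizations.** Nothing is assumed about the form of the family, or about how its parameters depend on the partition.
2. **No linear structure.** Marginals are indexed by sets, so we cannot differentiate with respect to the index.
3. **Atoms.** The law of $X(A)$ mixes the contribution of the diffuse part with that of infinitely many small atoms, which may depend on it in any way.

For (1) and (2), we approximate functions by randomly colored sets. This identifies the number of parameters with the rank of a family of polynomials, which we place in a finitely generated algebra using a theorem of Erman, Sam and Snowden [8]. For (3), we use the fact that these polynomials are the generating functionals of the distinct values in a sample.

Sec. 1.1 states the results, Sec. 1.2 applies them, and Sec. 1.3 discusses earlier work. Tools are collected in Sec. 2. Sec. 3 reduces the counting of parameters to algebra, and Sec. 4 proves the main theorem. Sec. 5 treats the growth of the number of parameters, and Sec. 6 the Gaussian case. Appendix A shows that several natural strengthenings are false.

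### 1.1. Main results

Let $V$ be a Polish space and $X$ a random probability measure on $V$ with mean $G_0=\mathbb E[X]$. We write $\mu(f)=\int f\,d\mu$ and $[n]=\{1,\dots,n\}$. For an ordered Borel partition $I=(A_1,\dots,A_n)$ of $V$, with empty cells allowed, the *marginal* $P_I$ is the law of $(X(A_1),\dots,X(A_n))$ on the simplex $\triangle_n$. Let $\mathcal P_n$ be the set of all marginals with $n\ge2$ cells. Thus $\mathcal P_2$ is, in effect, the set of laws of the variables $X(A)$. Sets of laws carry the topology of weak convergence.

**Definition 1.1.** A set of laws is *parametric* if it is covered by countably many compact sets, each of finite covering dimension. Its *number of parameters* is the least $d$ such that these sets can all be chosen of dimension at most $d$, and is $\infty$ if there is no such $d$. The number of parameters of $\mathcal P_n$ is denoted $d(n)$.

A family indexed by a $\sigma$-compact subset of $\mathbb R^d$ has at most $d$ parameters if the parametrization is continuous and identifiable. The same holds without identifiability if it is locally Lipschitz. Countable unions of such families are parametric. An example is the set of all finite mixtures of beta distributions, with no bound on the number of components.

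Let $X_c$ be the diffuse part of $X$, obtained by deleting all atoms. Let $Y_1,Y_2,\dots$ be conditionally i.i.d. with law $X$. The atoms of $G_0$ are called *fixed atoms*. Let $D_m$ be the set of distinct values among $Y_1,\dots,Y_m$ that are not fixed atoms. Put $K_m=|D_m|$, and let $H_m$ be the uniform distribution on $D_m$, with $H_m=0$ if $D_m$ is empty. For a space $W$ of finite signed measures, $W^\perp$ is the set of bounded Borel functions $f$ with $w(f)=0$ for all $w\in W$.

**Theorem 1.2.** *Suppose $\mathcal P_2$ is parametric. Then there is a non-random, finite-dimensional space $W$ of finite signed measures on $V$ such that:*

*(i) $X_c\in W$ almost surely.*

*(ii) For every $f\in W^\perp$,*
$$\lim_{k\to\infty}\ \sup_m\ \mathbb E\big[H_m(f)^2\mid K_m=k\big]=0 .$$

Conditional expectations given null events are read as zero. Part (ii) shows that smooth randomness cannot be moved into the locations of the atoms either, since their empirical distribution is asymptotically confined to $W$.

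The marginals of the Dirichlet process depend on a partition through the masses of its cells under a base measure. The next theorem shows that all parametric marginals are of this kind, if the base measure may live on a power of $V$.

**Theorem 1.3.** *Let $G_0$ be diffuse and fix $n\ge 2$. The following are equivalent:*

*(1) $\mathcal P_n$ is parametric.*

*(2) $d(n)<\infty$.*

*(3) There are $k\in\mathbb N$ and a probability measure $\theta$ on $V^k$ such that each mixed moment of $P_I$ is a fixed polynomial in the $n^k$ numbers $\theta(A_{i_1}\times\dots\times A_{i_k})$.*

The families used in practice have a bounded number of parameters per cell. To characterize them, consider the part of the predictive distribution that generates new values,
$$\Lambda_m(A)=\mathbb P\big(Y_{m+1}\in A\setminus\{Y_1,\dots,Y_m\}\mid Y_1,\dots,Y_m\big),\qquad \Lambda_0=G_0 .$$
The *predictive dimension* $r\in\{1,2,\dots,\infty\}$ is the least dimension of a non-random space of finite signed measures that almost surely contains every $\Lambda_m$. If $r$ is finite, the prediction rule has the form
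$$\mathbb P(Y_{m+1}\in\cdot\mid Y_1,\dots,Y_m)=\sum_{i\le m}a_i\delta_{Y_i}+\sum_{l\le r}b_lw_l ,$$
with fixed measures $w_l$ and data-dependent coefficients. A *species sampling model* [20] with diffuse base measure $G_0$ is a random measure
$$\sum_j\beta_j\delta_{Z_j}+\Big(1-\sum_j\beta_j\Big)G_0,$$
where the $Z_j$ are i.i.d. $G_0$ and independent of the weights $(\beta_j)$.

**Theorem 1.4.** *Let $G_0$ be diffuse. Then*
$$\lim_{n\to\infty}\frac{d(n)}{n}=r .$$
*If $r<\infty$, then $d(n)\le r(n-1)$ for all $n$, and $r(n-1)-d(n)$ is eventually constant. Moreover, $\lim d(n)/n<2$ if and only if $X$ is a species sampling model.*

A Gaussian process can be smooth and infinite-dimensional, although its linear functionals have a two-parameter family of laws. The proof of Theorem 1.2 does not apply to it because Gaussian variables are unbounded. Under an exponential moment condition, every such exception is asymptotically a Gaussian mixture.

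**Theorem 1.5.** *Let $\mathcal E$ be a vector space of real random variables, each satisfying $\mathbb E e^{\varepsilon|Z|}<\infty$ for some $\varepsilon>0$. Suppose the set of their laws has finitely many parameters. If $Z_1,Z_2,\dots\in\mathcal E$ are orthonormal in $L^2$, then every limit point of their laws is the law of $\sigma N$, where $N$ is standard normal, $\sigma$ is independent of $N$, and $\mathbb E\sigma^2=1$.*

### 1.2. Examples

Ferguson asked that a prior have large support and be tractable. If tractability means parametric marginals, these requirements exclude continuous distributions.

**Corollary 1.6 (Smooth priors).** *Let $X$ be almost surely diffuse and not confined to a finite-dimensional linear space. Then no $\mathcal P_n$ is parametric. In fact, for any given parametric family, the sets $A$ for which the law of $X(A)$ belongs to the family are meager for the metric $G_0(A\,\triangle\,A')$.*

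The first claim is Theorem 1.2, since empty cells embed $\mathcal P_2$ in $\mathcal P_n$. The second then follows from Proposition 3.1. Finite-dimensional spaces of measures are weakly closed, so the corollary covers every diffuse prior with full support. This includes the usual kernel mixtures, logistic Gaussian priors and continuous Pólya trees. A Pólya tree has explicit marginals along one sequence of partitions, but no parametric family contains its marginals on all partitions.

**Corollary 1.7 (Random base measures).** *Let $\xi$ be a diffuse random probability measure. Given $\xi$, let $X$ be a species sampling model with base measure $\xi$ and infinitely many atoms, such as a Dirichlet process. Then $\mathcal P_2$ is parametric if and only if $\xi$ is confined to a finite-dimensional space $W$. In that case $d(n)\le(n-1)\dim W$.*

Indeed, $K_m\to\infty$ and $H_m(f)\to\xi(f)$ almost surely, so necessity follows from Theorem 1.2(ii) and Lemma 2.4. Conversely, $\Lambda_m$ is a conditional expectation of a multiple of $\xi$. It therefore lies in $W$, and Theorem 1.4 applies.

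**Corollary 1.8 (One parameter per cell).** *If a prior without fixed atoms is constructed from families on $\triangle_n$ with $n+o(n)$ parameters, it is a species sampling model.*

### 1.3. Related work

The closest starting point is the existence theorem of [19]. Explicit families to which it applies include the Dirichlet, the normalized inverse Gaussian [16], and that of Carlton [4]. Our results constrain all possible parametric solutions of the problem raised in [17]. They do not decide which solutions have densities in closed form.

Classical proofs of discreteness use special structure, such as the form of the Dirichlet process [3] or independent increments [15]. Kallenberg [14] showed that a random measure whose marginals depend only on the masses $G_0(A_i)$ has the species sampling form. Theorem 1.4 derives this symmetry from a count of parameters. Hansen and Pitman [11] characterized the prediction rules with $r=1$, and Proposition 5.1(ii) extends their conclusion to finite $r$.

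For a species sampling model and a constant argument, the polynomials of Sec. 3 reduce to Pitman's generating function for the number of distinct values [21, Proposition 10]. Replacing fractional partitions by sets goes back to Dvoretzky, Wald and Wolfowitz [5]. The last step of Proposition 4.1 is Grothendieck's argument on subspaces of $L^\infty$ [10].

Theorem 1.5 is related to work of Schoenberg [22] and Eaton [6], where all linear functionals have the same law up to scale. Its proof uses limit random measures as in Aldous [1], and a theorem of Marcinkiewicz [18].

## 2. Background: Dimension and rank

We use the following facts about the covering dimension of separable metric spaces [7, 13]. It is monotone under inclusion, is at most the Hausdorff dimension, and equals $k$ for a $k$-cube or a $k$-manifold. A countable union of compact sets of dimension at most $d$ has dimension at most $d$. The same holds for the projective limit of a sequence of such compact sets.

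A function on a real vector space is a *polynomial* if its restriction to each finite-dimensional subspace is one. The *rank* of a family of polynomials is the supremum, over all points, of the dimension spanned by their differentials at that point.

**Lemma 2.1.** *The rank of a family is the supremum of the sizes of its algebraically independent finite subfamilies. In particular, an algebra generated by $s$ polynomials has rank at most $s$.*

*Proof.* If the differentials of $q_1,\dots,q_k$ are independent somewhere, the range of $(q_1,\dots,q_k)$ has an interior point. The $q_i$ are then algebraically independent.

Conversely, suppose they are algebraically independent. For a finite-dimensional subspace $F$, the relations among the restrictions $q_i|_F$ form a prime ideal $\mathfrak p_F\subset\mathbb R[x_1,\dots,x_k]$, which decreases as $F$ grows. Choose $F$ such that this ideal has minimal height. Then $\mathfrak p_{F'}=\mathfrak p_F$ for all $F'\supset F$, so $\mathfrak p_F=0$. The classical Jacobian criterion on $F$ gives a point with independent differentials. ∎

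**Lemma 2.2.** *Let $\mathcal F$ be a set of laws on $\triangle_n$ on which any $d+1$ mixed moments satisfy a non-trivial polynomial equation. Then the closure of $\mathcal F$ is compact and has dimension at most $d$.*

*Proof.* The moments embed the closure as a compact subset of $[0,1]^{\mathbb N}$. Its projection to the first $N$ coordinates lies in the real algebraic set defined by the given equations in those coordinates. This set is a finite union of smooth manifolds. None has dimension above $d$, since its projection to some $d+1$ coordinates would otherwise have an interior point. Each projection therefore has dimension at most $d$, and the closure is their projective limit. ∎

**Theorem 2.3 (Erman, Sam and Snowden [8, Theorem 2.2]).** *Let $R=\bigoplus_{k\ge0}R_k$ be a commutative graded algebra with $R_0=\mathbb R$. Suppose that for each non-zero homogeneous $g$ of positive degree, there is a homogeneous derivation $\partial$ of negative degree with $\partial g\ne0$. Then $R$ is a polynomial ring in a possibly infinite set of homogeneous elements.*

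**Lemma 2.4.** *Let $W$ be a finite-dimensional space of finite signed measures on $V$. If a random finite signed measure $\xi$ satisfies $\xi(f)=0$ almost surely for each $f\in W^\perp$, then $\xi\in W$ almost surely.*

*Proof.* Choose a basis $(w_l)$ of $W$ and bounded Borel functions $(e_l)$ with $w_l(e_{l'})=\delta_{ll'}$. For every bounded Borel $f$,
$$f-\sum_lw_l(f)e_l\in W^\perp. \tag{2.1}$$
Apply this to the indicators of a countable generating algebra. It gives $\xi=\sum_l\xi(e_l)w_l$ almost surely. ∎

## 3. Marginals as polynomials

### 3.1. Definition of the polynomials

Let $V_0$ be the countable set of fixed atoms and $V'=V\setminus V_0$. Let $B$ be the space of bounded Borel functions that vanish on $V_0$. For $f=(f_1,\dots,f_{n-1})\in B^{n-1}$, put $f_n=1-\sum_{i<n}f_i$. Call $f$ a *fractional partition* if $f_1,\dots,f_n\ge0$, and define
$$\delta(f,g)=\sum_{i\le n}G_0(|f_i-g_i|).$$
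Let $\mathcal H_n$ be the set of partitions with $V_0\subset A_n$, identified with their indicator functions. Modulo null sets, $(\mathcal H_n,\delta)$ is a complete metric space, and $I\mapsto P_I$ is continuous on it.

A word $c\in[n-1]^m$ is *compatible* with the sample if $Y_i=Y_j$ implies $c_i=c_j$. Let $T_m$ be the set of indices $i\le m$ at which a value occurs for the first time. Define
$$p_c(f)=\mathbb E\Big[\mathbf 1\{c\text{ is compatible}\}\prod_{i\in T_m}f_{c_i}(Y_i)\Big],\qquad f\in B^{n-1}. \tag{3.1}$$
For $I\in\mathcal H_n$, this is a mixed moment:
$$p_c(I)=\mathbb P(Y_i\in A_{c_i}\text{ for all }i\le m)=\mathbb E\prod_{i\le m}X(A_{c_i}).$$
These moments determine $P_I$, and all other mixed moments are linear combinations of them. Let $\rho(n)$ be the rank of the family $(p_c)$ on $B^{n-1}$.

A *form* of degree $k$ is a function
$$f\longmapsto\sum_{i\in[n-1]^k}\int f_{i_1}(v_1)\cdots f_{i_k}(v_k)\,\mu_i(dv),$$
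where the $\mu_i$ are finite signed measures on $V^k$. Splitting (3.1) according to the pattern of ties shows that each $p_c$ is a finite sum of forms.

### 3.2. Counting parameters

**Proposition 3.1.**

*(i) If $\mathcal K$ is a compact set of laws on $\triangle_n$ with $\dim\mathcal K<\rho(n)$, then $\{I\in\mathcal H_n:P_I\in\mathcal K\}$ is nowhere dense. Consequently $d(n)\ge\rho(n)$, and $\rho(n)<\infty$ whenever $\mathcal P_n$ is parametric.*

*(ii) If $G_0$ is diffuse, then $d(n)=\rho(n)$.*

*(iii) If $\rho(n)<\infty$, there are finitely many forms $g_1,\dots,g_s$ such that every $p_c$ lies in $\mathbb R[g_1,\dots,g_s]$.*

To pass from fractional partitions to actual ones, we need the following approximation.

**Lemma 3.2.** *Let $f$ be a fractional partition and $I\in\mathcal H_n$. There are $J_N\in\mathcal H_n$ such that $\delta(J_N,I)\to\delta(f,I)$ and $p_c(J_N)\to p_c(f)$ for all $c$. In particular, $P_{J_N}$ converges to a law $P_f$ with moments $p_c(f)$.*

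*Proof.* Choose a refining sequence of finite Borel partitions of $V$ that separates points. Attach independent uniform variables on $[0,1)$ to the cells, and let $U_N(v)$ be the variable of the level-$N$ cell containing $v$. Give $v$ the color $i$ if
$$\sum_{j<i}f_j(v)\le U_N(v)<\sum_{j\le i}f_j(v).$$
The colors define a random $J_N\in\mathcal H_n$. For large $N$, any fixed finite set of points is colored independently, with probabilities $f_i(v)$. By Fubini's theorem and dominated convergence, the mean of $p_c(J_N)$ tends to $p_c(f)$.

To compute the second moment, use an independent copy $(X',Y')$ of $(X,Y)$. Almost surely, the two samples share no points outside $V_0$, and on $V_0$ the color is non-random. The second moment therefore tends to $p_c(f)^2$. Hence $p_c(J_N)\to p_c(f)$ in $L^2$.

Given the coloring, $\delta(J_N,I)$ is twice the probability that $Y_1$ has different colors in $J_N$ and $I$. By the same argument, it converges in $L^2$ to
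$$2\sum_iG_0\big((1-f_i)\mathbf 1_{A_i}\big)=\delta(f,I).$$
Along a subsequence, these countably many quantities all converge almost surely. Fix a realization for which they do. ∎

*Proof of Proposition 3.1. Part (i).* The set in question is closed. Suppose it contains the ball of radius $\varepsilon$ around some $I$. By Lemma 3.2, $P_f\in\mathcal K$ for every fractional partition with $\delta(f,I)<\varepsilon$. For small $\eta>0$, define $f^\circ\in B^{n-1}$ by
$$f_i^\circ=(1-\eta)\mathbf 1_{A_i}+\eta/n\quad\text{on }V'.$$
Every $f\in B^{n-1}$ sufficiently close to $f^\circ$ in the supremum norm is such a fractional partition.

Let $k=\dim\mathcal K+1\le\rho(n)$. There are words $c^1,\dots,c^k$ and directions $h_1,\dots,h_k$ for which $\det(\partial_{h_j}p_{c^i})$ is non-zero at some point. On the line through that point and $f^\circ$, the determinant is a non-zero polynomial. It is therefore non-zero at points $f$ arbitrarily close to $f^\circ$.

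By the inverse function theorem, the continuous map $t\mapsto P_{f+\sum_jt_jh_j}$ is injective on a small $k$-cube. It embeds the cube in $\mathcal K$, a contradiction. The consequences follow from Baire's theorem in $\mathcal H_n$.

*Part (ii).* Now $\mathcal H_n$ contains all partitions with $n$ cells. If $\rho(n)<\infty$, any $\rho(n)+1$ moments satisfy a polynomial equation by Lemma 2.1. Lemma 2.2 gives $d(n)\le\rho(n)$.

*Part (iii).* Finite sums of forms constitute a graded algebra $R$. Each directional derivative $\partial_h$ is a derivation of $R$ of degree $-1$. If $g$ has degree $k>0$ and $g(h)\ne0$, then $(\partial_hg)(h)=kg(h)\ne0$. By Theorem 2.3, $R$ is a polynomial ring whose variables are forms.

A maximal algebraically independent subfamily of $(p_c)$ is finite, so it involves only finitely many variables $g_1,\dots,g_s$. Every $p_c$ is algebraic over the field they generate. A polynomial involving any further variable is transcendental over that field. Hence $p_c\in\mathbb R[g_1,\dots,g_s]$. ∎

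*Proof of Theorem 1.3.* Assume (1), and choose $g_1,\dots,g_s$ by Proposition 3.1(i) and (iii). These forms involve finitely many signed measures, each a linear combination of two probability measures. Let $\theta$ be the product of all these probability measures. The value of each factor on a product of cells is a sum of values of $\theta$ on products of cells. Each $g_l(I)$ is thus linear in the latter, which gives (3).

If (3) holds, any $n^k+1$ moments satisfy a polynomial equation, so (2) follows from Lemma 2.2. Finally, (2) implies (1) by definition. ∎

## 4. Finite dimension of the diffuse part

The next result is the source of the finite-dimensional space in Theorem 1.2. If the moments have finite rank, a perturbation that is small in some $L^p$ can be corrected, within a fixed finite-dimensional space, so that the law does not change at all. The perturbation must then be bounded in every norm that depends only on the law.

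**Proposition 4.1.** *Let $\mathcal E$ be a vector space of random variables modulo null sets, each with a finite exponential moment. Suppose the polynomials $M_j(Z)=\mathbb EZ^j$ have finite rank on $\mathcal E$.*

*(i) If $\|\cdot\|_*$ is a norm on $\mathcal E$ that depends only on the law of its argument, then $\|Z\|_*\le C\|Z\|_2$ on $\mathcal E$ for some constant $C$.*

*(ii) If every element of $\mathcal E$ is bounded, then $\dim\mathcal E<\infty$.*

*Proof. Part (i).* Assume $\mathcal E\neq\{0\}$ and let $\rho\ge1$ be the rank. Choose $\Phi=(M_{j_1},\dots,M_{j_\rho})$, a point $Z_0\in\mathcal E$ and a $\rho$-dimensional subspace $F\subset\mathcal E$ on which $d\Phi(Z_0)$ is invertible. Put $p=\max(3,j_1,\dots,j_\rho)$, so that $\Phi$ is continuously differentiable on $L^p$.

The implicit function theorem gives $\varepsilon>0$ and a bounded $C^1$ map $u$ from the $\varepsilon$-ball of $L^p$ to $F$, with $u(0)=0$ and
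$$\Phi(Z_0+Z+u(Z))=\Phi(Z_0).$$
Decreasing $\varepsilon$, we may assume that $d\Phi$ is invertible on $F$ at all these points.

Let $Z\in\mathcal E$ with $\|Z\|_p<\varepsilon$, and put $\gamma(t)=Z_0+tZ+u(tZ)$ for $t\in[0,1]$. This is a $C^1$ path in a finite-dimensional subspace of $\mathcal E$. The components of $d\Phi(\gamma(t))$ are independent, and $\rho$ is the maximal rank. Every $dM_j(\gamma(t))$ is therefore a linear combination of them, as a functional on $\mathcal E$. Since $\Phi\circ\gamma$ is constant, so is every $M_j\circ\gamma$.

The law of $Z_0$ is determined by its moments, so $\gamma(1)$ has the same law as $Z_0$. Hence
$$\|Z\|_*\le2\|Z_0\|_*+\sup\|u\|_*<\infty,$$
where the supremum is finite because $F$ is finite-dimensional. By homogeneity, $\|Z\|_*\le C\|Z\|_p$ on $\mathcal E$.

In particular, $\|Z\|_{2p}\le C\|Z\|_p$. Hölder's inequality gives $\|Z\|_p\le\|Z\|_2^a\|Z\|_{2p}^{1-a}$ for some $a\in(0,1)$. Together these yield $\|Z\|_p\le C'\|Z\|_2$.

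*Part (ii).* By (i), $\|Z\|_\infty\le C\|Z\|_2$. Let $Z_1,\dots,Z_N$ be orthonormal. Almost surely, $|\sum_it_iZ_i|\le C|t|$ for all $t\in\mathbb Q^N$, and so $\sum_iZ_i^2\le C^2$. Taking expectations gives $N\le C^2$. ∎

*Proof of Theorem 1.2. Part (ii).* Take $n=2$ and let $p_j$ be the polynomial (3.1) of the word of length $j$, with $p_0=1$. By Proposition 3.1, all $p_j$ lie in an algebra $\mathbb R[g_1,\dots,g_s]$ generated by forms. For $f\in B$, inclusion–exclusion gives
$$\prod_{v\in D_m}(1-f(v))=\sum_{T\subset[m]}(-1)^{|T|}\prod_{v\in\{Y_i:\,i\in T\}}f(v).$$
By exchangeability,
$$q_m(f):=\mathbb E\prod_{v\in D_m}(1-f(v))=\sum_{j=0}^m(-1)^j\binom mjp_j(f),$$
so $q_m\in\mathbb R[g_1,\dots,g_s]$.

For $j\le k$ and $\mathbb P(K_m=k)>0$, define
$$u_{m,k,j}(f)=\binom kj^{-1}\mathbb E\Big[\sum_{D\subset D_m,\ |D|=j}\ \prod_{v\in D}f(v)\ \Big|\ K_m=k\Big].$$
For real $a$ and $b$,
$$q_m\big((1-a)\mathbf 1_{V'}-bf\big)=\sum_{j\le k\le m}a^{k-j}b^j\binom kj\mathbb P(K_m=k)\,u_{m,k,j}(f). \tag{4.1}$$
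Each $g_l((1-a)\mathbf 1_{V'}-bf)$ is a polynomial in $a,b$ whose coefficients are forms in $f$. Let $S$ be the graded algebra generated by these finitely many coefficients. It has finite rank, and its homogeneous parts $S_j$ are finite-dimensional. Comparing coefficients in (4.1) shows that $u_{m,k,j}\in S_j$.

We have $|u_{m,k,j}(f)|\le\|f\|_\infty^j$, so for fixed $j$ these forms are relatively compact in $S_j$. Comparing sampling from $D_m$ with and without replacement gives
$$\Big|\mathbb E[H_m(f)^j\mid K_m=k]-u_{m,k,j}(f)\Big|\le\frac{j^2}{k}\|f\|_\infty^j. \tag{4.2}$$

Let $\mathcal L\subset S_2$ be the set of all limits of sequences $u_{m_i,k_i,2}$ with $k_i\to\infty$. Fix $Q\in\mathcal L$ and a corresponding sequence. After passing to a subsequence, $u_{m_i,k_i,j}\to u_j\in S_j$ for every $j$. By (4.2), the conditional law of $H_{m_i}(f)$ given $K_{m_i}=k_i$ converges for each $f$. By linearity and the Cramér–Wold theorem, so do the joint laws for finitely many $f$.

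Kolmogorov's theorem now gives a process $(H(f))_{f\in B}$ with these limit laws. The map $f\mapsto H(f)$ is linear into $L^\infty$, and
$$\mathbb EH(f)^j=u_j(f).$$
Every polynomial relation among the $u_j$ holds among the moments on the space $H(B)$. Since $S$ has finite rank, so do these moments. By Proposition 4.1(ii), $H(B)$ is finite-dimensional.

Write $Q(f)=\mu(f\otimes f)$ for a symmetric finite signed measure $\mu$ on $V'\times V'$. For $g\in B$, define the signed measure $w_g$ by
$$w_g(f)=\mu(f\otimes g)=\mathbb E[H(f)H(g)].$$
It depends linearly on $H(g)$, so these measures form a finite-dimensional space $W_Q$. If $f\in B\cap W_Q^\perp$, then $Q(f)=w_f(f)=0$.

Choose finitely many elements of $\mathcal L$ that span its linear hull, and let $W$ be the sum of their spaces $W_Q$. If $\mathcal L$ is empty, take $W=\{0\}$. Every element of $\mathcal L$ then vanishes on $B\cap W^\perp$.

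Now let $f\in W^\perp$. Both $H_m$ and the measures in $W$ are carried by $V'$, so we may assume $f\in B$. If (ii) failed for $f$, compactness and (4.2) would give $Q\in\mathcal L$ with $Q(f)>0$. This proves (ii).

*Part (i).* Condition on $X$. The observations that miss the atoms of $X$ are almost surely distinct and outside $V_0$. The number of distinct atoms hit by time $m$ is $o(m)$, because all but finitely many atoms have arbitrarily small total mass. By the law of large numbers, for each bounded Borel $f$,
$$\frac1m\sum_{v\in D_m}f(v)\longrightarrow X_c(f)\qquad\text{almost surely}.$$
On $\{X_c\ne0\}$, we thus have $K_m\to\infty$ and $H_m(f)\to X_c(f)/X_c(V)$.

For $f\in W^\perp$, part (ii) and Chebyshev's inequality show that $H_m(f)\to0$ in probability on $\{K_m\to\infty\}$. Hence $X_c(f)=0$ almost surely, and Lemma 2.4 gives $X_c\in W$. ∎

## 5. Growth of the number of parameters

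In this section $G_0$ is diffuse, so $B$ contains all bounded Borel functions and $d(n)=\rho(n)$. Let $\Pi_m$ be the partition of $[m]$ given by the ties in the sample, and $Y_j^*$ the value on its $j$th block. For a partition $\pi$ of $[m]$ with $k$ blocks and $h\in B^k$, put
$$\psi_{\pi,h}=\mathbf 1\{\Pi_m=\pi\}\prod_{j\le k}h_j(Y_j^*),\qquad \mu_\pi(h)=\mathbb E[\psi_{\pi,h}],\qquad \nu_{\pi,h}=\mathbb E[\psi_{\pi,h}\Lambda_m].$$
We regard $\mu_\pi$ as a measure on $V^k$. Let $W_0$ be the span of the signed measures $\nu_{\pi,h}$. The case $m=0$ contributes $G_0$.

**Proposition 5.1.**

*(i) $r=\dim W_0$.*

*(ii) If $r<\infty$, then $\mu_\pi\in W_0^{\otimes k}$ for each $\pi$ with $k$ blocks, and $\rho(n)\le r(n-1)$.*

*(iii) For each integer $s\le r$, we have $\rho(n+1)\ge\rho(n)+s$ for all large $n$.*

Part (ii) describes the priors of finite predictive dimension. Given the pattern of ties, the joint law of the distinct values is a linear combination of products of $r$ fixed measures.

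*Proof. Part (i).* Suppose a finite-dimensional $W$ almost surely contains all $\Lambda_m$. Then each $\nu_{\pi,h}$ vanishes on $W^\perp$, so $W_0\subset W$.

Conversely, suppose $W_0$ is finite-dimensional and $f\in W_0^\perp$. Then $\mathbb E[\psi_{\pi,h}\Lambda_m(f)]=0$ for all $\pi$ and $h$. Every product $\prod_{i\le m}g_i(Y_i)$ with $g_i\in B$ is a sum of variables $\psi_{\pi,h}$, so $\Lambda_m(f)=0$ almost surely. By Lemma 2.4, $\Lambda_m\in W_0$ almost surely.

*Part (ii).* We claim that $\mu_\pi(h)=0$ whenever some $h_j$ lies in $W_0^\perp$. We use induction on the size of block $j$, for all $m$ and $\pi$ simultaneously. By exchangeability, we may assume that this block contains $m$. Let $\pi'$ be the restriction of $\pi$ to $[m-1]$.

If the block is $\{m\}$, then $\mu_\pi(h)=\nu_{\pi',h'}(h_j)=0$, where $h'$ omits $h_j$. Otherwise, let $\pi^i$ be obtained from $\pi'$ by adding $m$ to block $i$, and $\pi^+$ by adding the block $\{m\}$. Then $\pi^j=\pi$ and
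$$\mu_{\pi'}(h)=\sum_{i\le k}\mu_{\pi^i}(h)+\mu_{\pi^+}(h,1).$$
In every term except $\mu_{\pi^j}(h)$, block $j$ is smaller than in $\pi$. These terms vanish by induction, which proves the claim.

Let $w_1,\dots,w_r$ be a basis of $W_0$. By the claim and (2.1),
$$\mu_\pi=\sum_{l\in[r]^k}\mu_\pi(e_{l_1},\dots,e_{l_k})\ w_{l_1}\otimes\dots\otimes w_{l_k}.$$
Each $p_c(f)$ is a sum of terms $\mu_\pi(f_{i_1},\dots,f_{i_k})$. It is therefore a polynomial in the $r(n-1)$ quantities $w_l(f_i)$.

*Part (iii).* We may assume $\rho(n)<\infty$. Choose linearly independent measures $\nu_l=\nu_{\pi_l,h^l}$, $l\le s$, where $\pi_l$ partitions $[m_l]$ into $k_l$ blocks. Let $n-1\ge\sum_lk_l$, and assign distinct letters of $[n-1]$ to all these blocks. Let $c^l$ be the word of length $m_l$ that carries on each block of $\pi_l$ the letter of that block.

Now pass to $n+1$ cells, so that $f_n$ becomes a free variable. The letter $n$ does not occur in $c^l$. Compatibility of the word $(c^l,n)$ thus forces the last observation to be new, and
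$$p_{(c^l,n)}(f,f_n)=\nu_l^f(f_n),\qquad \nu_l^f:=\mathbb E\Big[\mathbf 1\{c^l\text{ is compatible}\}\prod_{i\in T_{m_l}}f_{c_i^l}(Y_i)\ \Lambda_{m_l}\Big].$$
Choose $f\in B^{n-1}$ so that the component for block $j$ of $\pi_l$ is $\varepsilon h_j^l$. Compatibility of $c^l$ means that $\Pi_{m_l}$ refines $\pi_l$, and proper refinements have more than $k_l$ blocks. Hence $\varepsilon^{-k_l}\nu_l^f\to\nu_l$ in total variation as $\varepsilon\to0$. The measures $\nu_l^f$ are therefore linearly independent for some $f$.

At some possibly different $f$, there are $\rho(n)$ polynomials $p_c$ with letters in $[n-1]$ whose differentials are independent. Each of the two properties follows from the non-vanishing of a determinant that is polynomial in $f$. Both hold at a common point on the line joining the two choices.

At that point, the old differentials vanish in the directions of $f_n$, while the $s$ new ones restrict there to the independent measures $\nu_l^f$. All $\rho(n)+s$ differentials are thus independent. ∎

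*Proof of Theorem 1.4.* If $r=\infty$, Proposition 5.1(iii) gives $d(n)/n\to\infty$. If $r<\infty$, the integers $r(n-1)-d(n)$ are non-negative by (ii) and eventually non-increasing by (iii). They are therefore eventually constant.

The limit is below $2$ exactly if $r=1$. In that case $W_0=\mathbb RG_0$, and (ii) gives $\mu_\pi=\mathbb P(\Pi_m=\pi)\,G_0^{\otimes k}$. Given the ties, the distinct values are thus i.i.d. $G_0$. This property characterizes samples from species sampling models [20, 11]. Conversely, it implies that every $\Lambda_m$ is a multiple of $G_0$. ∎

## 6. The Gaussian exception

We use two classical results. First, every tight sequence of real random variables has a subsequence that converges *stably* [1, 12]. This means that there is a random probability measure $\nu$ on $\mathbb R$ with
$$\mathbb E[\xi\,\varphi(Z_i)]\longrightarrow\mathbb E[\xi\,\nu(\varphi)] \tag{6.1}$$
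for all bounded random variables $\xi$ and bounded continuous $\varphi$. Second, a characteristic function that is the exponential of a polynomial belongs to a normal law, possibly degenerate [18].

*Proof of Theorem 1.5.* Let the set of laws have $d$ parameters. If $k$ of the moments $M_j$ have independent differentials at some point, the inverse function theorem embeds a $k$-cube in this set. Hence $k\le d$, and the moments have finite rank.

Apply Proposition 4.1(i) to the Orlicz norm $\inf\{t>0:\mathbb Ee^{|Z|/t}\le2\}$. It gives $\varepsilon>0$ with $\mathbb Ee^{\varepsilon|Z_i|}\le2$ for all $i$. Take a subsequence along which the laws converge, and a further one satisfying (6.1). The limit law is $\mathbb E\nu$, and $\mathbb E\nu(e^{\varepsilon|x|})\le2$. By uniform integrability, (6.1) extends to polynomials $\varphi$ and to $\xi\in L^2$.

Let $\kappa_k$ be the random cumulants of $\nu$, and $B_j$ the Bell polynomial that expresses the $j$th moment through cumulants. Fix $s\in\mathbb R^N$ and put $t_k=\sum_as_a^k$. In $M_j(\sum_as_aZ_{i_a})$, let $i_N,\dots,i_1$ tend to infinity one after another. By (6.1), the limit is the $j$th moment of $\sum_as_a\zeta_a$, where the $\zeta_a$ are conditionally i.i.d. with law $\nu$. It equals
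$$F_j(t)=\mathbb E\,B_j(\kappa_1t_1,\dots,\kappa_jt_j).$$
The range of $(t_1,\dots,t_N)$ has an interior point. Every polynomial relation among $M_1,\dots,M_N$ therefore holds identically among $F_1,\dots,F_N$. So the polynomials $F_j$ have rank at most $d$.

If $\kappa_k$ is not almost surely zero, then $\partial F_{2k}/\partial t_k\ne0$, because the coefficient of $t_k^2$ is a positive multiple of $\mathbb E\kappa_k^2$. Suppose there were infinitely many such $k$. Choose $k_1,\dots,k_{d+1}$ among them with $k_{a+1}>2k_a$. The matrix $(\partial F_{2k_a}/\partial t_{k_b})$ is triangular with non-zero polynomials on the diagonal, contradicting the bound on the rank.

Almost surely, then, $\nu$ has an exponential moment and only finitely many non-zero cumulants. By analytic continuation, its characteristic function is the exponential of a polynomial, so $\nu$ is normal. Orthonormality gives $\mathbb E\kappa_1^2=\lim_i\mathbb E[\kappa_1Z_i]=0$, and then $\mathbb E\kappa_2=1$. The theorem follows with $\sigma^2=\kappa_2$. ∎

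## Appendix A. Limits of the results

Throughout, $V=[0,1]$ and $G$ is Lebesgue measure.

### A.1. The dimension of $W$ is not bounded in terms of $d(2)$

Let $\varphi_1,\dots,\varphi_N$ be bounded orthonormal functions with mean zero, and let $U$ be uniform on the unit sphere of $\mathbb R^N$. For small $\varepsilon$, let $X$ have density $1+\varepsilon\sum_lU_l\varphi_l$. The moments of $X(A)$ are polynomials in $G(A)$ and $\sum_lG(\varphi_l\mathbf 1_A)^2$, so $d(2)\le2$. Yet the values of $X$ span a space of dimension $N+1$.

### A.2. Parametric marginals need not have linear growth

Let $\theta$ be a symmetric probability measure on $V^2$ with uniform marginals, whose density is a bounded kernel of infinite rank. Draw $(Z,Z')$ from $\theta$, and let $X$ be a Dirichlet process with parameter $\alpha G+\delta_Z+\delta_{Z'}$. This is a mixture in the sense of Antoniak [2]. Each $P_I$ is a mixture of Dirichlet distributions with weights $\theta(A_i\times A_j)$, and Theorem 1.3(3) holds with $k=2$ for every $n$. On the other hand,
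$$\mathbb E[h(Y_1)\Lambda_1(f)]=\frac{(\alpha^2+4\alpha)\,G(h)G(f)+2\,\theta(h\otimes f)}{(\alpha+2)(\alpha+3)}$$
is a bilinear form of infinite rank, so $r=\infty$. Thus $d(n)\le n^2$ and $d(n)/n\to\infty$.

### A.3. Two cells do not control three

Let $L$ be a random variable that takes every positive integer value with positive probability, and put $\beta_l=1/(l+2)$. Given $L=l$, let $(Z,Z')$ have density $1+\sin2\pi l(z-z')$, and set $X=\beta_l\delta_Z+(1-\beta_l)\delta_{Z'}$.

The sine term is antisymmetric and has zero marginals. Given $L$, the indicators $\mathbf 1_A(Z)$ and $\mathbf 1_A(Z')$ are therefore independent with mean $G(A)$, and $d(2)=1$.

For three cells, let $c$ consist of $a\ge1$ ones followed by a two. Then $p_c(f)$ is a multiple of $G(f_1)G(f_2)$ plus
$$\sum_l\mathbb P(L=l)\big[\beta_l^a(1-\beta_l)-(1-\beta_l)^a\beta_l\big]\iint f_1(z)f_2(z')\sin2\pi l(z-z')\,dz\,dz' .$$
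Trigonometric test functions isolate each term of this series, and the bracketed sequences in $a$ are linearly independent. These quadratic forms therefore span an infinite-dimensional space. They cannot all lie in an algebra generated by finitely many forms, so $\mathcal P_3$ is not parametric by Proposition 3.1. The hypothesis of Theorem 1.2 is thus strictly weaker than requiring parametric marginals for all $n$.
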